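# Exact non-asymptotic tests for the diffusion coefficient under an unknown state-dependent drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic differential equation is observed $n$ times with a fixed step $\Delta$. We ask whether its diffusion coefficient can be tested with Type I error exactly $\alpha$ when the drift is unknown and depends on the process, and we answer this for linear drifts. For the Ornstein–Uhlenbeck process with unknown speed of mean reversion, we construct tests that are exact and unbiased for every $n$ and attain the asymptotic power envelope. If the equilibrium level is also unknown, every exact test has power $\alpha$ against every alternative, whatever $n$. In dimension $d\ge2$, the same impossibility holds for the determinant of the diffusion coefficient, even with known level. For independent coordinates, the only hypersurfaces that can be tested exactly are those that fix the noise of one coordinate.

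## 1 Introduction

Diffusion models in neuroscience and finance are often fitted to one trajectory, recorded at a step that the user cannot refine. A test of the noise level should then be calibrated for the actual sample size and step. The strongest calibration is a Type I error equal to $\alpha$ whatever the unknown drift. This paper studies when that is possible.

Let $X$ solve the $d$-dimensional stochastic differential equation (SDE)

$$dX_t=b(X_t)\,dt+\Sigma\,dW_t,\qquad X_0=x_0,$$

with $x_0$ deterministic and $\Sigma$ constant and invertible. We observe $X_\Delta,\dots,X_{n\Delta}$. The hypotheses are those of Melnykova, Reynaud-Bouret and Samson (2023):

$$H_0:\det\Sigma\Sigma^T=\det\Sigma_0\Sigma_0^T,\qquad H_1:\det\Sigma\Sigma^T>\det\Sigma_0\Sigma_0^T.$$

A test is a measurable function $\phi$ of the data, with values in $[0,1]$, giving the probability of rejection. Fix $\alpha\in(0,1)$. The test is

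- *exact* (or similar) if $\mathbb E\phi=\alpha$ at every point of $H_0$;
- *unbiased* if $\mathbb E\phi\le\alpha$ on $H_0$ and $\mathbb E\phi\ge\alpha$ on $H_1$;
- *trivial* if $\mathbb E\phi=\alpha$ at every point of the model.

Most tests on the diffusion coefficient are calibrated asymptotically (Dette and Podolskij, 2008; Jacod and Podolskij, 2013). Melnykova et al. work with $n$ and $\Delta$ fixed. In dimension one they obtain an exact test for a drift $\theta f_t$ that depends on time only. For a drift depending on $X$, they assume a uniform bound on the error in approximating its integral. The resulting test is conservative, and its separation condition contains a term that does not decrease with $n$.

The existence of similar tests is a classical subject. Wijsman (1958) constructed them with differential operators when the null hypothesis is a polynomial constraint in an exponential family. Linnik (1968) studied them by analytic continuation in the parameter. Messig and Strawderman (1993) showed that a curved exponential family can be complete, and McCormack (2025) gave an algebraic criterion for unbiased tests in discrete models. The impossibility theorems of Dufour (1997) and Hirano and Porter (2012) rest on failures of identification or differentiability. Our problem is of a different kind. The hypothesis is smooth and can be tested at rate $n^{-1/2}$, but it is transcendental, because the likelihood involves both $\theta$ and $e^{-\theta\Delta}$. To our knowledge, the existence question has not been studied for these models.

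Our first contribution is positive. For $b(x)=-\theta x$, we find a bounded function of four consecutive observations whose conditional mean has the sign of $\sigma-\sigma_0$ for every $\theta$. It gives exact unbiased tests with no asymptotic loss of power.

Our second contribution is negative. For $b(x)=\mu-\theta x$, which is the Vasicek model, every exact test is trivial. In dimension $d\ge2$ the same holds for the determinant, and we classify the hypersurfaces that admit a nontrivial exact test. The obstruction is aliasing: $e^{-\theta\Delta}$ is unchanged when $2\pi\mathrm i/\Delta$ is added to $\theta$. Aliasing is known to affect identification in oscillating systems (Phillips, 1973; Hansen and Sargent, 1983). The aliases used here lie outside the parameter space, but they still force zeros of the power function.

Section 2 treats dimension one, Section 3 the determinant in dimension two, and Section 4 general hypotheses in dimension $d\ge2$. The longer proofs are in the Appendix.

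## 2 Exact tests for a one-dimensional SDE

We consider

$$dX_t=(\mu-\theta X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0,\tag{1}$$

and test $H_0:\sigma=\sigma_0$ against $H_1:\sigma>\sigma_0$. In Sections 2.1 and 2.2 the equilibrium level is known, so that $\mu=0$ after a translation.

**Notations.** By rescaling time and space, we take $\Delta=1$ and $\sigma_0=1$. In the original units, $\theta$ stands for $\theta\Delta$ and $\sigma$ for $\sigma/\sigma_0$. The observations satisfy

$$X_i=\rho X_{i-1}+\mu\frac{1-\rho}{\theta}+s\varepsilon_i,\qquad \rho=e^{-\theta},\qquad s^2=\sigma^2\frac{1-\rho^2}{2\theta},$$

with independent $\varepsilon_i\sim\mathcal N(0,1)$. Expressions at $\theta=0$ are defined by continuity. We write $\Phi$ for the standard normal distribution function and $q_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The constant $C$ may change from line to line.

### 2.1 A centered statistic that does not involve the drift

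For fixed $x_0$, define $\mathsf T(x_1,x_2,x_3)=(u,v,w)$ by

$$u=x_1^2+x_2^2+\tfrac12x_3^2,\qquad v=x_0x_1+x_1x_2+x_2x_3,\qquad w=\tfrac12x_3^2 .$$

Its Jacobian is $J=2x_3[x_1(x_1+x_3)-x_2(x_0+x_2)]$. Let $\chi(y)=(1-y^2)_+^2$ and $f(u,v,w)=\chi(2u-9)\chi(v)\chi(2w-2)$, and put

$$\mathcal Df(u,v,w)=\frac{f(u,v,w+\frac12)+f(u,v,w-\frac12)}2-\frac12\int_{-1/2}^{1/2}(\partial_uf-\partial_vf)(u,v,w+r)\,dr .$$

This follows Wijsman's idea, with translations added to the derivatives. The function $\mathcal Df$ is supported in $B=[4,5]\times[-1,1]\times[0,2]$. Writing $\mathsf T$ for $\mathsf T(x_1,x_2,x_3)$, we set

$$\psi(x_0,x_1,x_2,x_3)=\frac{|J|\;\mathcal Df(\mathsf T)}{160\,(1+|x_0|)\;\#(\mathsf T)}\quad\text{if }\mathsf T\in B,$$

and $\psi=0$ otherwise. Here $\#(y)$ is the number of preimages of $y$ under $\mathsf T$.

**Lemma 1.** *We have $|\psi|\le1$. If $\mu=0$, then for all $\theta\in\mathbb R$, $\sigma>0$ and $x_0\in\mathbb R$,*

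$$\mathbb E\,\psi(x_0,X_1,X_2,X_3)=\frac{\sinh\big(\theta(1-\sigma^{-2})/2\big)}{\sinh(\theta/2)}\,K(\theta,\sigma,x_0).\tag{2}$$

*The function $K$ is positive and continuous. It is bounded in $x_0$, locally uniformly in $(\theta,\sigma)$. In particular, (2) has the sign of $\sigma-1$.*

*Proof.* We first check that $1\le\#\le8$ on $B$. Given $x_3=\pm\sqrt{2w}$, the point $(x_1,x_2)$ must lie on a circle of squared radius $u-w\ge2$. The average of $x_0x_1+x_1x_2+x_2x_3$ over the two points of the circle with $x_1=x_2$ is at least $1$. Over the two points with $x_1=-x_2$ it is at most $-1$. Hence every $v\in[-1,1]$ is attained. It is attained at most four times, by Bézout's theorem.

On $\mathsf T^{-1}(B)$ we have $|J|\le40(1+|x_0|)$. Since $|\mathcal Df|\le4$, it follows that $|\psi|\le1$.

Put $c=\theta/\sigma^2$. The density of $(X_1,X_2,X_3)$ is $(2\pi s^2)^{-3/2}e^{-\rho^2x_0^2/(2s^2)}\,e(\mathsf T)$, where

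$$e(u,v,w)=\exp\Big(-c\coth(\theta)\,u+\frac{c}{\sinh\theta}\,v-cw\Big).$$

By the area formula,

$$160(1+|x_0|)\int\psi\,e(\mathsf T)\,dx_1dx_2dx_3=\int e\,\mathcal Df .$$

Replacing $w$ by $w+r$ in $f$ multiplies $\int ef$ by $e^{cr}$. Applying $\partial_u-\partial_v$ to $f$ multiplies it by $c\coth\theta+c/\sinh\theta=c\coth(\theta/2)$. Therefore

$$\int e\,\mathcal Df=\Big(\cosh\frac c2-\coth\frac\theta2\,\sinh\frac c2\Big)\int ef=\frac{\sinh((\theta-c)/2)}{\sinh(\theta/2)}\int ef .$$

As $\int ef>0$, this proves (2) and the properties of $K$. ∎

Let $m=\lfloor n/3\rfloor$ and $\psi_i=\psi(X_{3i-3},\dots,X_{3i})$. Given the data, draw independent signs $\xi_i\in\{-1,1\}$ with means $\psi_i$, and put $S=\sum_{i\le m}\xi_i$.

**Proposition 1 (exact 1d-test with known level).** *Let $\mu=0$ and $n\ge3$. Let $\Upsilon$ be the sign test that rejects for large $S$, randomized at its critical value to have size $\alpha$ for fair signs. For every $\theta\in\mathbb R$, its rejection probability equals $\alpha$ if $\sigma=1$ and exceeds $\alpha$ if $\sigma>1$.*

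*Further, fix $\beta\in(0,1)$, $\bar\sigma>1$ and a compact set $\Theta\subset(0,\infty)$. There is a constant $C=C(\alpha,\beta,\bar\sigma,\Theta,x_0)$ such that the Type II error is at most $\beta$ whenever*

$$\theta\in\Theta,\qquad 1+C/\sqrt n\le\sigma^2\le\bar\sigma^2 .$$

*Proof.* Given $X_0,\dots,X_{3i-3}$ and the earlier signs, the mean of $\xi_i$ is (2) evaluated at $X_{3i-3}$. If $\sigma=1$, the signs are therefore independent and fair. If $\sigma>1$, each has conditional probability greater than $1/2$ of being $+1$. A sequential coupling then makes $S$ at least as large as a sum of fair signs, and with positive probability the two sums are $m$ and $-m$. This proves the first statement.

For the second, note that $\mathbb EX_i^2\le C$. By Markov's inequality, with probability at least $1-\beta/2$, half of the points $X_{3i-3}$ lie in a fixed compact interval. On this event, (2) shows that the compensator of $S$ is at least $m(\sigma^2-1)/C$. The compensated sum has variance at most $m$, and the critical value is at most $\sqrt{m/\alpha}$. Chebyshev's inequality concludes. ∎

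### 2.2 An exact test with optimal local power

The constant in Proposition 1 is large, since $\psi$ uses little of the data. We remove this loss in two steps.

The first step is Rao–Blackwellization on long blocks, in the spirit of Portnoy (1977). Let $k=3\lceil n^{1/3}\rceil$ and $N=\lfloor n/k\rfloor$. For a block $(X_0,\dots,X_k)$ whose starting point has a density, let

$$\mathcal T_k=\sigma\Big(X_0,\,X_k,\,\sum_{i=1}^kX_i^2,\,\sum_{i=1}^kX_iX_{i-1}\Big),\qquad \Psi_k=\mathbb E\Big[\sum_{i\le k/3}\psi_i\,\Big|\,\mathcal T_k\Big].$$

By sufficiency, $\Psi_k$ is a function of the block that involves no unknown parameter, and we may take $|\Psi_k|\le k$. Write $\Psi^{(j)}$ for its value on $(X_{(j-1)k},\dots,X_{jk})$, for $2\le j\le N$.

For $\theta>0$, let $\nu_\theta=\mathcal N(0,1/(2\theta))$ and

$$\omega(\theta)^2=2+(e^{2\theta}-1)\Big(\frac1\theta-\frac2{e^{2\theta}-1}\Big)^2,\qquad \gamma(\theta)=\frac{\theta\,\omega(\theta)}{6\sinh(\theta/2)}\int K(\theta,1,x)\,\nu_\theta(dx).$$

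Let $\hat\rho$ be the least squares estimator from the first block. Put $\hat\gamma=\gamma(-\log\hat\rho)$ if $\hat\rho\in(0,1)$, and $\hat\gamma=1$ otherwise.

The second step builds the rejection probability as a martingale. It follows the conditional rejection probability of a Gaussian test,

$$\Pi(t,y)=\Phi\big((y-q_{1-\alpha})/\sqrt{1-t}\big),$$

a device used by Koning and van Meer (2025) and Martinez-Taboada and Ramdas (2026). Define

$$\eta_j=\frac{\Psi^{(j)}}{\hat\gamma\sqrt{Nk}},\qquad M_j=\sum_{i=2}^j\eta_i,\qquad \lambda_j=\partial_y\Pi\Big(\frac{j-1}N,M_{j-1}\Big).$$

Starting from $P_1=\alpha$, set

$$P_j=P_{j-1}+\lambda_j\eta_j\,\mathbf 1\Big\{\lambda_j\hat\gamma^{-1}\sqrt{k/N}\le\min(P_{j-1},1-P_{j-1})\Big\}.\tag{3}$$

The indicator keeps $P_j$ in $[0,1]$. Our test is $\phi_n=P_N$, with $\phi_n=\alpha$ if $N\le1$.

**Theorem 1 (exact and efficient 1d-test).** *Let $\mu=0$. For every $n$, the test $\phi_n$ is exact and unbiased over all $\theta\in\mathbb R$. For every $\theta>0$ and $h>0$,*

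$$\lim_{n\to\infty}\mathbb E_{\theta,\;\sigma^2=1+h/\sqrt n}\,\phi_n=\Phi\big(h/\omega(\theta)-q_{1-\alpha}\big).$$

*No sequence of tests of level $\alpha$ has a larger limiting power.*

The proof is in the Appendix.

**Remark.**

1. As $\theta\to0$, we have $\omega^2\to2$, the constant of the chi-squared test with known drift.
2. For $n\ge4$, randomization can be avoided. The vector $(X_1,X_n,\sum X_i^2,\sum X_iX_{i-1})$ has a density. The conditional distribution function of $X_1$ given $\mathcal T_n$, evaluated at $X_1$, is thus a uniform variable $\upsilon$ independent of $\mathcal T_n$ under every parameter. The test $\mathbf 1\{\upsilon\le\mathbb E[\phi\mid\mathcal T_n]\}$ has the same power function as $\phi$.

### 2.3 Unknown equilibrium level

When $\theta$ is known, an unknown $\mu$ costs one degree of freedom in a chi-squared test. When $\mu=0$, an unknown $\theta$ is handled by Theorem 1. The two parameters cannot be handled together.

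**Theorem 2 (no exact 1d-test with unknown level).** *Let $n\ge1$. In model (1), suppose that $\mathbb E\phi=\alpha$ for $\sigma=\sigma_0$ and all $(\mu,\theta)$ in a nonempty open subset of $\mathbb R^2$. Then $\mathbb E\phi=\alpha$ for all $(\mu,\theta)\in\mathbb R^2$ and all $\sigma>0$.*

The proof is in the Appendix. The open set may be arbitrarily small, and may lie far from both $\theta=0$ and $\theta=\infty$.

**Corollary 1.** *Let $(\mu,\theta)$ range over a nonempty open set and $\sigma$ over $(0,\infty)$.*

1. *Every unbiased test of $H_0$ against $H_1$ is trivial.*
2. *A confidence set for $\sigma$ with coverage exactly $1-\alpha$ contains each false value with probability $1-\alpha$. Its expected length is infinite.*
3. *No estimator of $\sigma$ is median-unbiased.*

*Proof.* An unbiased test is exact, because its power is continuous. For the second statement, apply Theorem 2 to the indicator that the set misses $\sigma_0$, and integrate over $\sigma_0$.

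Suppose that $\hat\sigma$ is median-unbiased. For all but countably many $\sigma_0$, the event $\{\hat\sigma=\sigma_0\}$ is Lebesgue null, so $\mathbf 1\{\hat\sigma>\sigma_0\}$ is exact with $\alpha=1/2$. Under any fixed parameter we then have $\mathbb P(\hat\sigma>\sigma_0)=1/2$ for arbitrarily large $\sigma_0$, which is impossible. ∎

**Remark.** Theorem 2 is about a single trajectory. The difference of two independent trajectories, divided by $\sqrt2$, solves (1) with $\mu=0$, and Proposition 1 applies to it.

### 2.4 Bounded drifts depending on $X$

Melnykova et al. (2023, Proposition 4) give a conservative test that applies to uniformly bounded drifts. If such a drift is unknown, no useful test can be exact.

**Corollary 2.** *Let $\delta>0$. Suppose that $\mathbb E\phi=\alpha$ for $\sigma=\sigma_0$ and every $b\in C_c^\infty(\mathbb R)$ with $\|b\|_\infty+\|b'\|_\infty\le\delta$. Then $\mathbb E\phi=\alpha$ for $b=0$ and every $\sigma>0$.*

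*Proof.* Fix $b\in C_c^\infty$. By Girsanov's formula, the rejection probability under the drift $rb$ and $\sigma=\sigma_0$ is an entire function of $r$. It equals $\alpha$ for small real $r$, hence for $r=1$.

Now choose $b$ equal to $\mu-\theta x$ on $[-L,L]$. The solution agrees with that of (1) until it leaves this interval. Letting $L\to\infty$ shows that $\phi$ satisfies the assumption of Theorem 2. ∎

## 3 Exact tests for a two-dimensional SDE

Consider two independent coordinates with known equilibrium levels:

$$dX^l_t=-\theta_lX^l_t\,dt+\sigma_l\,dW^l_t,\qquad l=1,2.$$

After rescaling one coordinate, the determinant hypothesis is $H_0:\sigma_1^2\sigma_2^2=1$. If $\theta_1,\theta_2$ are known, the product of the two residual sums of squares gives an exact test. If they are unknown, each $\sigma_l$ can still be tested exactly by Section 2, but their product cannot.

We use the following fact here and in the Appendix.

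**(H)** Let $g$ be measurable with polynomial growth. Let $Q_\zeta(x)$ be a polynomial of degree two in $x$ whose coefficients are holomorphic in $\zeta$. Then $\int g\,e^{-Q_\zeta}dx$ is holomorphic wherever the quadratic part of $Q_\zeta$ has positive definite real part.

This follows from dominated convergence. It implies that, for affine drifts, power functions are real-analytic in all parameters. Exactness on an open set of drift parameters therefore extends to all of them.

**Theorem 3 (no exact test of the determinant).** *Let $n\ge1$. If $\mathbb E\phi=\alpha$ whenever $\sigma_1^2\sigma_2^2=1$ and $(\theta_1,\theta_2)$ lies in a given nonempty open set, then $\phi$ is trivial.*

*Proof.* Let $Q_l(\rho)=(1-\rho^2)^{-1}\sum_i(x^l_i-\rho x^l_{i-1})^2$. Fix $r>0$ and put

$$F(\rho_1,\rho_2,\lambda)=\int(\phi-\alpha)\exp\big(-\lambda rQ_1(\rho_1)-\lambda r^{-1}Q_2(\rho_2)\big)\,dx .$$

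Up to a positive factor, this is $\mathbb E\phi-\alpha$ at the parameters given by $\rho_l=e^{-\theta_l}$, $\theta_1/\sigma_1^2=\lambda r$ and $\theta_2/\sigma_2^2=\lambda/r$. Exactness gives

$$F\big(e^{-\theta_1},e^{-\theta_2},\sqrt{\theta_1\theta_2}\big)=0\qquad\text{for all }\theta_1,\theta_2>0.\tag{4}$$

By (H), there is $\eta\in(0,1)$, depending only on $n$, such that $F$ is holomorphic for $|\rho_l|<\eta$ and $|\arg\lambda|<\pi/4$.

Fix $\theta_1,\theta_2>\log(1/\eta)$. Along the path $(\theta_1+\mathrm iy,\theta_2-\mathrm iy)$, $y\ge0$, the product of the two coordinates has positive real part. Hence (4) continues analytically along this path. Taking $y=2\pi k$ gives

$$F(e^{-\theta_1},e^{-\theta_2},\lambda_k)=0,\qquad\lambda_k=\sqrt{(\theta_1+2\pi\mathrm ik)(\theta_2-2\pi\mathrm ik)}\sim2\pi k .$$

The function $\lambda\mapsto F(e^{-\theta_1},e^{-\theta_2},\lambda)$ is bounded and holomorphic on $\operatorname{Re}\lambda>1$. Its zeros violate the Blaschke condition, since $\sum_k\operatorname{Re}(1/\lambda_k)=\infty$. It therefore vanishes identically. As $r$ is arbitrary, $\mathbb E\phi=\alpha$ on an open set of parameters, and thus everywhere. ∎

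The three statements of Corollary 1 follow for the determinant, with the same proof.

## 4 Exact tests in dimension $d\ge2$ and multiple testing

Now let $dX_t=-AX_t\,dt+\Sigma\,dW_t$ and $a=\Sigma\Sigma^T$. In the *diagonal model*, both $A$ and $a$ are diagonal. In the *full model*, $A$ is any real matrix and $a$ is any positive definite matrix. In each case $A$ is unknown and ranges over a nonempty open subset of its space.

The null hypothesis is $a\in\mathcal H$, where $\mathcal H$ is a nonempty connected $C^1$ hypersurface in the set of admissible $a$. Examples are a prescribed determinant, a prescribed trace, and the equality of two noise levels.

**Theorem 4 (hypotheses that admit an exact test).** *Let $d\ge2$ and $n\ge3$.*

1. *In the diagonal model, a nontrivial exact test exists if and only if some coordinate $a_{jj}$ is constant on $\mathcal H$.*
2. *In the full model, every exact test is trivial, whatever $\mathcal H$.*

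The proof is in the Appendix. Its impossibility statements hold for every $n\ge1$.

**Consequence for multiple testing.** Melnykova et al. also propose testing each coordinate separately, under the restriction $\sigma_j\ge\sigma_{0,j}$ for all $j$. This restriction reduces $H_0$ to the single point $\Sigma=\Sigma_0$. In the diagonal model, apply the test of Section 2 to each coordinate at level $1-(1-\alpha)^{1/d}$, and reject if any of them rejects. By independence, the combined test is exact and unbiased. Theorem 4 shows that no nontrivial exact test of the determinant remains once the restriction is dropped.

## 5 Conclusions

With an unknown speed of mean reversion and a known level, the diffusion coefficient of a scalar linear SDE can be tested exactly, at no asymptotic cost in power. Exact testing becomes impossible if the level is also unknown, or if the hypothesis is the determinant of several coordinates.

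The negative results concern equality of the Type I error with $\alpha$. They do not exclude conservative tests or tests whose size is very close to $\alpha$. They are proved for a deterministic starting point and equally spaced observations, and we make no claim for a stationary start or for irregular designs. The finite-sample power of the test in Theorem 1 has not been studied numerically.

## References

- Dette, H. and Podolskij, M. (2008). Testing the parametric form of the volatility in continuous time diffusion models: a stochastic process approach. *J. Econometrics* 143.
- Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.
- Hansen, L. P. and Sargent, T. J. (1983). The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51.
- Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.
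- Jacod, J. and Podolskij, M. (2013). A test for the rank of the volatility process: the random perturbation approach. *Ann. Statist.* 41.
- Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
- Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19.
- Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.
- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
- McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
- Melnykova, A., Reynaud-Bouret, P. and Samson, A. (2023). Non-asymptotic statistical test for the diffusion coefficient in 2-dimensional stochastic diffusions. arXiv:2307.10888.
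- Messig, M. A. and Strawderman, W. E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. *Ann. Statist.* 21.
- Nourdin, I., Nualart, D. and Poly, G. (2013). Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.* 18.
- Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. *J. Econometrics* 1.
- Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. *Ann. Statist.* 5.
- Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.

## Appendix

### Proofs for the 1-D SDE with known level

Besides the martingale central limit theorem and local asymptotic normality of the stable Gaussian autoregression, we use two published results.

**(NNP)** Let $F_m$ be random vectors whose coordinates are centered polynomials of bounded degree in independent standard normal variables. Let $\Gamma_m$ be the Gram matrix of their gradients. If $F_m$ converges in law and $\liminf\mathbb E\det\Gamma_m>0$, then $F_m$ converges in total variation (Nourdin, Nualart and Poly, 2013, Theorem 4.1).

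**(KP)** Let $Y_n$ be martingales bounded in $L^2$ and $H_n$ adapted càdlàg processes. If $(H_n,Y_n)$ converges in law to $(H,Y)$ in the Skorokhod topology, then $\int H_{n}(t-)\,dY_n$ converges jointly with them to $\int H(t-)\,dY$ (Kurtz and Protter, 1991, Theorem 2.2).

Fix $\theta>0$ and $\sigma=1$. Let $U_i$ be the score of the $i$-th transition with respect to $(\theta,\sigma^2)$. It is an invertible linear image of $(\varepsilon_iX_{i-1},\varepsilon_i^2-1)$. Let $I$ be its stationary covariance.

In the coordinates $(\theta,\log s^2)$, the inverse information is $\operatorname{diag}(e^{2\theta}-1,2)$. Since $\log\sigma^2=\log s^2+\log(2\theta)-\log(1-e^{-2\theta})$, we obtain $(I^{-1})_{22}=\omega^2$. Thus $\ell_i=(I^{-1}U_i)_2/\omega$ has stationary variance one.

We also note that, from a starting point $x$, the density of $X_i$ with respect to $\nu_\theta$ is at most

$$(1-\rho^2)^{-1/2}e^{\theta x^2}\qquad(i\ge1).\tag{5}$$

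**Lemma 2.** *If $X_0\sim\nu_\theta$, then $k^{-1}\mathbb E\big(\Psi_k-\gamma\sum_{i\le k}\ell_i\big)^2\to0$ as $k\to\infty$ through multiples of $3$.*

*Proof.* Put

$$Y_k=k^{-1/2}\Big(\sum_{i\le k/3}\psi_i-\gamma\sum_{i\le k}\ell_i\Big),\qquad Z_k=k^{-1/2}\sum_{i\le k}U_i .$$

The field $\mathcal T_k$ is generated by $(X_0,Z_k,X_k)$, so the claim is that $\mathbb E[Y_k\mid\mathcal T_k]\to0$ in $L^2$.

Given $X_0=x$, the variable $Y_k$ is a normalized martingale over triples of steps. Hence $\mathbb E_xY_k^2\le C(1+x^2)$, and $\sup_k\mathbb E_xY_k^4<\infty$ by Burkholder's inequality. By interpolation and dominated convergence, it suffices to fix $x$ and show that

$$\mathbb E_x[Y_k\,g_k(Z_k,X_k)]\to0\quad\text{for all measurable }g_k\text{ with }|g_k|\le1.\tag{6}$$

*Orthogonality.* Differentiating (2) in $(\theta,\sigma^2)$ at $\sigma=1$, and then integrating over the starting point, gives under stationarity

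$$\mathbb E[\psi_1(U_1+U_2+U_3)]=(0,3\gamma/\omega)^T=\gamma\,\mathbb E[(\ell_1+\ell_2+\ell_3)(U_1+U_2+U_3)].$$

So $Y_k$ and $Z_k$ are asymptotically normal and independent.

*Total variation.* From any starting point $y$, consider the vector

$$\Big(m^{-1/2}\sum_{i\le m}\varepsilon_iX_{i-1},\ \ m^{-1/2}\sum_{i\le m}(\varepsilon_i^2-1),\ \ X_m-\rho^my\Big).$$

It converges in law to a Gaussian vector with independent coordinates. Its derivative in $\varepsilon_i$ is

$$\Big(m^{-1/2}\big(X_{i-1}+s\textstyle\sum_{i<j\le m}\rho^{j-1-i}\varepsilon_j\big),\ \ 2m^{-1/2}\varepsilon_i,\ \ s\rho^{m-i}\Big).$$

By the law of large numbers, the Gram matrix tends in probability to $\operatorname{diag}(1/\theta,4,1/(2\theta))$. Fatou's lemma and (NNP) show that $(Z_m,X_m)\to\mathcal N(0,I)\otimes\nu_\theta$ in total variation.

*Smoothing.* Fix $\delta\in(0,1)$ and let $m=3\lfloor(1-\delta)k/3\rfloor$. Let $Y',Z'$ be the contributions of the first $m$ steps to $Y_k,Z_k$. Then $\limsup\|Y_k-Y'\|_2\le C\sqrt\delta$.

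Apply the total variation convergence to the last $k-m$ steps, and use (5) to integrate over $X_m$. This gives

$$\mathbb E_x[g_k(Z_k,X_k)\mid X_1,\dots,X_m]-\bar g_k(Z')\to0\quad\text{in }L^2,$$

where $\bar g_k(z)$ is the mean of $g_k(z+\cdot,\cdot)$ under $\mathcal N(0,\delta I)\otimes\nu_\theta$.

The functions $\bar g_k$ are uniformly bounded and uniformly Lipschitz. The variables $Y'$ are centered, bounded in $L^2$ and asymptotically independent of $Z'$. By the Arzelà–Ascoli theorem, $\mathbb E_x[Y'\bar g_k(Z')]\to0$. Letting $\delta\to0$ proves (6). ∎

**Proof of Theorem 1.** By Lemma 1, the mean of $\Psi^{(j)}$ given the earlier blocks has the sign of $\sigma-1$, for every $\theta\in\mathbb R$. Its coefficient in (3) is nonnegative and predictable. Thus $P_j$ is a martingale under $H_0$ and a submartingale under $H_1$. This proves exactness and unbiasedness.

Now let $\theta>0$ and $\sigma=1$. The process $B_n(t)=(Nk)^{-1/2}\sum_{i\le k\lfloor Nt\rfloor}\ell_i$ converges to a Brownian motion $B$. Lemma 2, the bound (5), Doob's inequality and the consistency of $\hat\gamma$ give

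$$\sup_{t\le1}|M_{\lfloor Nt\rfloor}-B_n(t)|\to0\quad\text{in probability}.$$

Let $\tilde P_j$ be defined by (3) without the indicator, and fix $\delta\in(0,1)$. On $[0,1-\delta]\times\mathbb R$, the function $\partial_y\Pi$ is bounded and continuous. Apply (KP) to the martingale $\hat\gamma M/\gamma$. By Itô's formula, $\tilde P_{\lfloor Nt\rfloor}$ converges on $[0,1-\delta]$, jointly with $B_n$, to

$$\alpha+\int_0^t\partial_y\Pi(r,B_r)\,dB_r=\Pi(t,B_t).$$

Each path of this limit stays in a compact subset of $(0,1)$, and $k/N\to0$. So with probability tending to one, $P_j=\tilde P_j$ for all $j\le j_\delta=\lfloor N(1-\delta)\rfloor$.

Since $P$ is a martingale in $[0,1]$,

$$\mathbb E(P_N-P_{j_\delta})^2\le\mathbb E[P_{j_\delta}(1-P_{j_\delta})].$$

Also $\Pi(1-\delta,B_{1-\delta})\to\mathbf 1\{B_1>q_{1-\alpha}\}$ almost surely as $\delta\to0$. Letting $n\to\infty$ and then $\delta\to0$, we obtain

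$$\phi_n-\mathbf 1\{B_n(1)>q_{1-\alpha}\}\to0\quad\text{in probability}.$$

By contiguity this also holds under $\sigma^2=1+h/\sqrt n$. There $B_n(1)\to\mathcal N(h/\omega,1)$ by Le Cam's third lemma, which gives the limiting power.

For optimality, compare this alternative with the null point $(\theta+hI_{12}/(I_{11}\sqrt n),1)$. The log-likelihood ratio is asymptotically normal with variance $h^2(I_{22}-I_{12}^2/I_{11})=h^2/\omega^2$. The Neyman–Pearson lemma gives the stated bound. ∎

### Proofs for the 1-D SDE with unknown level

Translating $X$ maps open sets of $(\mu,\theta)$ to open sets, so we assume $x_0=0$. By (H), $\phi$ is exact for all $(\mu,\theta)$. Put $g=\phi-\alpha$ and, for $x\in\mathbb R^n$,

$$D_\pm=\sum_{i=1}^n(x_i\pm x_{i-1})^2,\qquad Y=\sum_{i=1}^n(x_i+x_{i-1}),$$

$$Q_t=D_-+2tx_n^2+t^2D_+,\qquad L_t=x_n+tY.$$

For $t=\tanh(\theta/2)$, the forms $L_t$ and $Q_t$ are the sum and the sum of squares of the numbers $(1+t)(x_i-\rho x_{i-1})$. The density of the sample is therefore proportional to

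$$\exp\big(-zQ_t+\mu\sigma^{-2}L_t\big),\qquad z=\frac{\theta}{4t\sigma^2}.\tag{7}$$

The form $D_-$ is positive definite. We can thus fix $\tau_0\in(0,1)$ such that

$$\tau_0^2D_+\le D_-/2,\qquad\tau_0^2|D_+-4x_nY|\le D_-/2,\qquad16\tau_0Y^2\le D_- .\tag{8}$$

**Lemma 3 (aliases).** *For $0<\tau<\tau_0$ and integers $k\ge1$, $j\ge0$,*

$$\int g\,L_{\mathrm i\tau}^j\,e^{-z_kQ_{\mathrm i\tau}}dx=0,\qquad\text{where } z_k=\frac{\pi k+\arctan\tau}{2\tau}.$$

*Proof.* Let $t=\tanh(\theta/2)$ and $z=\theta/(4t)$. The function $\theta\mapsto\int gL_t^je^{-zQ_t}dx$ is holomorphic on

$$\mathcal O=\{\theta\in\mathbb C\setminus\mathrm i\pi\mathbb Z:\ \operatorname{Re}(zQ_t)\text{ is positive definite}\}.$$

It vanishes for $\theta>0$: differentiate the exactness identity $j$ times in $\mu$ at $\mu=0$, using (7). It remains to join the positive axis to $\mathrm i(2\pi k+2\arctan\tau)$ within $\mathcal O$. We use four arcs, with $R$ large and $\epsilon$ small.

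1. From $R$ to $R+2\pi\mathrm ik$. Here
$$zQ_t=\frac{\theta}{1-e^{-2\theta}}\sum_i(x_i-e^{-\theta}x_{i-1})^2=\big(\theta+O(|\theta|e^{-R})\big)|x|^2 .$$
2. From $R+2\pi\mathrm ik$ to $\epsilon+2\pi\mathrm ik$. Here $t\in(0,1)$, the form $Q_t$ is real and positive definite, and $\operatorname{Re}z>0$.
3. The quarter circle $\theta=2\pi\mathrm ik+\zeta$, with $\zeta$ going from $\epsilon$ to $\mathrm i\epsilon$. Here
$$zQ_t=\Big(\frac{\pi\mathrm ik}\zeta+\frac12\Big)D_-+\frac\theta2x_n^2+O(\epsilon)|x|^2,$$
and both $\operatorname{Re}(\mathrm i/\zeta)$ and $\operatorname{Re}\theta$ are nonnegative.
4. Along the imaginary axis to the endpoint. Here $t=\mathrm i\tau'$ with $0<\tau'\le\tau$ and $z>0$. So $\operatorname{Re}(zQ_t)=z(D_--\tau'^2D_+)$, which is positive definite by (8).

All four arcs lie in $\mathcal O$. ∎

**Lemma 4.** *Let $L$ be a complex linear form. Let $Q$ and $Q'=Q+\kappa L^2$, with $\kappa\in\mathbb C$, be quadratic forms with positive definite real parts. If $\int gL^je^{-Q}dx=0$ for all $j\ge0$, then the same holds for $Q'$.*

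*Proof.* By convexity and (H), the function $r\mapsto\int gL^je^{-Q-r\kappa L^2}dx$ is holomorphic near $[0,1]$. All its derivatives vanish at $0$. ∎

**Proof of Theorem 2.** Lemma 4 lets us remove the term of order $t$ from $Q_t$. This is where the unknown $\mu$ is used. Define

$$\tilde Q_t=Q_t-2tL_t^2=D_-+t^2(D_+-4x_nY)-2t^3Y^2,\qquad H_j(t,z)=\int g\,L_t^j\,e^{-z\tilde Q_t}dx .$$

For $0<\tau<\tau_0$, we have $\operatorname{Re}\tilde Q_{\mathrm i\tau}\ge D_-/2$ by (8), and $\operatorname{Im}\tilde Q_{\mathrm i\tau}=2\tau^3Y^2$. Lemmas 3 and 4 give $H_j(\mathrm i\tau,z_k)=0$ for all $k\ge1$.

Let $p=1+\tau^2$. In the sector $|\arg z|<\pi/(2p)$ we have $\operatorname{Re}z\ge\tau^2|z|/2$. Hence, by (8),

$$\operatorname{Re}(z\tilde Q_{\mathrm i\tau})\ge|z|\big(\tau^2D_-/4-2\tau^3Y^2\big)\ge|z|\tau^2D_-/8 .$$

So $z^{(n+j)/2}H_j(\mathrm i\tau,z)$ is holomorphic in this sector and bounded by $C\tau^{-n-j}$, with $C$ independent of $\tau$.

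The map $z\mapsto z^p$ sends the sector onto the right half-plane. Fix a real $z>0$, and take $\tau$ so small that $z_1>z$. Dividing out the Blaschke factors of the zeros $z_k^p$ gives

$$z^{(n+j)/2}|H_j(\mathrm i\tau,z)|\le C\tau^{-n-j}\prod_{k\ge1}\frac{z_k^p-z^p}{z_k^p+z^p}\le C\tau^{-n-j}\exp\Big(-z^p\sum_{k\ge1}z_k^{-p}\Big).$$

Since $z_k\le2k/\tau$,

$$\sum_{k\ge1}z_k^{-p}\ge\frac{(\tau/2)^p}{p-1}\sim\frac1{2\tau}\qquad(\tau\to0).$$

Thus $H_j(\mathrm i\tau,z)$ tends to zero faster than every power of $\tau$.

By (8) and (H), the function $t\mapsto H_j(t,z)$ is holomorphic near the real segment $[-\tau_0,\tau_0]$. It vanishes to infinite order at $0$, so it vanishes on the segment. This holds for every $z>0$ and every $j$.

Applying Lemma 4 in the other direction gives $\int gL_t^je^{-zQ_t}dx=0$ for $0<t<\tau_0$, $z>0$ and $j\ge0$. Expand the linear term of (7) in a power series. We find that $\mathbb E\phi=\alpha$ for all $\mu$, all $\sigma$ and all small $\theta>0$. Analyticity of the power function completes the proof. ∎

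### Proofs in dimension $d\ge2$

Let $\mathcal S$ be the space of diagonal matrices or of symmetric matrices, according to the model, and $\mathcal S_+$ its positive definite cone. We identify vectors of $\mathbb C^d$ with diagonal matrices. For vectors and matrices of parameters, $|\cdot|$ is the largest modulus of an entry.

**Lemma 5.** *Let $\Lambda$ be real-analytic near $a^0\in\mathcal S_+$, with $\Lambda(a^0)=0$ and gradient $G\in\mathcal S$ at $a^0$. Assume $G_{11}G_{22}\ne0$. Suppose that $\mathbb E\phi=\alpha$ for all diagonal $A$ and all $a$ near $a^0$ with $\Lambda(a)=0$. Then $\mathbb E\phi=\alpha$ for all diagonal $A$ and all $a\in\mathcal S_+$.*

*Proof.* **Step 1: a base point.** For $\tau\in(0,\infty)^d$, the equation $\tau V+V\tau=a^0$ has the solution $V(\tau)\in\mathcal S_+$ with entries $a^0_{jl}/(\tau_j+\tau_l)$. At $(\tau,V(\tau))$, the partial derivative of $\Lambda(\tau V+V\tau)$ in $\tau_j$ is

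$$c_j(\tau)=2\sum_l\frac{G_{jl}a^0_{jl}}{\tau_j+\tau_l}.$$

Of $c_1$ and $c_2$, only $c_1$ is unbounded as $\tau_1\to0$, and only $c_2$ as $\tau_2\to0$. They are thus linearly independent rational functions. Avoiding countably many null sets, choose $\tau^0$ such that $c_1(\tau^0)$ and $c_2(\tau^0)$ are linearly independent over $\mathbb Q$. Put $V^0=V(\tau^0)$ and $E=\operatorname{diag}(1,0,\dots,0)$.

Since $G_{11}\ne0$, the implicit function theorem gives a function $Z(\tau,V)$, holomorphic near $(\tau^0,V^0)$ and real at real points, such that

$$Z(\tau^0,V^0)=0,\qquad\Lambda\big(\tau(V+ZE)+(V+ZE)\tau\big)=0 .$$

Its derivatives $Z_1,Z_2$ in $\tau_1,\tau_2$ at the base point are linearly independent over $\mathbb Q$.

**Step 2: continuation.** For $R\ge1$ and diagonal $\rho$, define

$$F_R(\rho,V)=\int(\phi-\alpha)\exp\Big(-\frac R2\sum_{i=1}^n(x_i-\rho x_{i-1})^T(V-\rho V\rho)^{-1}(x_i-\rho x_{i-1})\Big)dx .$$

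When $A=R\tau$ and $a=\tau V+V\tau$, the difference $\mathbb E\phi-\alpha$ is a positive multiple of $F_R(e^{-R\tau},V)$.

There is $\eta>0$, independent of $R$, such that $F_R$ is holomorphic and bounded by $Ce^{CR}$ for $|\rho|<\eta$ and $|V-V^0|<\eta$. Indeed, the real part of the exponent is at most $-R(\|x\|^2/C-C)$ there.

Let $\mathcal P_\delta$ be the polydisc of radius $\delta$ around $(\tau^0,V^0)$. Choose $\delta<\min(\eta,\min_j\tau^0_j)/4$ so small that, on $\mathcal P_{2\delta}$,

$$|Z|<\eta/8,\qquad|\partial_{\tau_1}Z-Z_1|\le|Z_1|/2,\qquad|\partial_{\tau_2}Z|\le2|Z_2|.\tag{9}$$

Decreasing $\delta$ if necessary, exactness and the identity theorem give, for all large $R$,

$$F_R\big(e^{-R\tau},V+Z(\tau,V)E\big)=0\quad\text{on }\mathcal P_{2\delta}.\tag{10}$$

**Step 3: counting aliases.** Fix an integer $M\ge1$. Consider the integer vectors $k=(k_1,k_2,0,\dots,0)$ with $0\le k_1<\delta R/(2\pi)$ and $1\le k_2\le M$. For large $R$ and $(\tau,V)\in\mathcal P_\delta$, equation (10) shows that

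$$\zeta_k(\tau,V)=Z(\tau+2\pi\mathrm ik/R,V)$$

is a zero of $\zeta\mapsto F_R(e^{-R\tau},V+\zeta E)$.

We claim that the functions $\zeta_k$ are pairwise distinct for large $R$. Suppose that $\zeta_k\equiv\zeta_{k'}$ with $l=k-k'\ne0$. Evaluating at $(\tau^0-2\pi\mathrm ik'/R,V^0)$ gives

$$Z(\tau^0+2\pi\mathrm il/R,V^0)=0 .$$

By (9), this forces $|l_1|\le4M|Z_2/Z_1|$, so $l$ lies in a finite set independent of $R$. If the equality held for arbitrarily large $R$, we would get $l_1Z_1+l_2Z_2=0$ for some nonzero $l$. Step 1 excludes this, and the claim follows.

For a dense set of real $(\tau,V)\in\mathcal P_\delta$, there are therefore at least $M\delta R/(2\pi)$ distinct zeros in $|\zeta|<\eta/8$. Jensen's formula on $|\zeta|\le\eta/2$ gives

$$|F_R(e^{-R\tau},V)|\le Ce^{CR}\,4^{-M\delta R/(2\pi)}.$$

By continuity this holds at all real points of $\mathcal P_\delta$. Since $M$ is arbitrary, the left side decays faster than every exponential in $R$, uniformly on these points.

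**Step 4: conclusion.** Fix a real $V$ with $|V-V^0|<\delta$. Expand $F_R(\rho,V)=\sum_\kappa f_\kappa(R)\rho^\kappa$ over multi-indices $\kappa$. Cauchy's estimate bounds a coefficient of degree $m$ by $Ce^{CR}\eta^{-m}$.

Let $\rho^0=e^{-R\tau^0}$. For large $R$, the bound of Step 3 holds on the box $\prod_j[\rho^0_j,2\rho^0_j]$. On this box, the Taylor polynomial of degree $m$ is therefore

$$O\big(\exp(CR-(m+1)R\min\nolimits_j\tau^0_j)\big),$$

where $C$ does not depend on $m$. All norms on polynomials of degree at most $m$ on $[1,2]^d$ are equivalent. Hence the same bound holds for $f_\kappa(R)(\rho^0)^\kappa$ whenever $\kappa$ has degree at most $m$. As $m$ is arbitrary, each $f_\kappa(R)$ decays faster than every exponential.

On the other hand,

$$f_\kappa(R)=\int(\phi-\alpha)\,p_\kappa(R,x)\exp\Big(-\frac R2\sum_ix_i^TV^{-1}x_i\Big)dx$$

for some polynomial $p_\kappa$. After division by a power of $R$, it is bounded and holomorphic on $\operatorname{Re}R\ge1$. By the Phragmén–Lindelöf principle, such a function is zero if it decays faster than every exponential along the real axis.

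Thus $F_R(\rho,V)=0$ for all small $\rho$ and all real $V$ near $V^0$. This covers an open set of diagonal $A$ and of $a\in\mathcal S_+$. Analyticity of the power function concludes. ∎

**Proof of Theorem 4.** In the diagonal model, if $a_{jj}$ is constant on $\mathcal H$, apply Proposition 1 to coordinate $j$.

In all other cases, suppose that $\phi$ is exact and nontrivial. By (H), it is exact for every admissible $A$.

In the diagonal model, the normal to $\mathcal H$ must have two nonzero coordinates somewhere. Otherwise, by continuity and connectedness, it would lie along one fixed axis, and that coordinate would be constant on $\mathcal H$. Relabel these two coordinates as $1$ and $2$, and restrict $\mathcal H$ to an open piece where both remain nonzero.

In either model, we next show that $\mathcal H$ is analytic near some point. Choose $A$ for which the analytic function $a\mapsto\mathbb E_{A,a}\phi-\alpha$ is not identically zero. Let $r\ge1$ be the least order of a derivative that is nonzero at some point $a^0\in\mathcal H$. Then some derivative $\Lambda$ of order $r-1$ vanishes on $\mathcal H$ and has a nonzero gradient $G$ at $a^0$. Near $a^0$, the hypersurfaces $\mathcal H$ and $\{\Lambda=0\}$ coincide.

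In the diagonal model $G_{11}G_{22}\ne0$, and Lemma 5 gives a contradiction.

In the full model, change variables to $P^{-1}X$, with $P$ invertible. The drift matrix becomes $P^{-1}AP$ and the gradient becomes $P^TGP$. Since $G\ne0$ is symmetric, the first two diagonal entries of $P^TGP$ are nonzero for $P$ in a nonempty open set. For each such $P$, Lemma 5 gives $\mathbb E\phi=\alpha$ for all $a$ and all $A=P\operatorname{diag}(\theta)P^{-1}$. These matrices include an open set of matrices with distinct real eigenvalues. By analyticity $\phi$ is trivial, again a contradiction. ∎
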